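\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Fh}{\widehat F}
\newcommand{\Fb}{\overline F}
\newcommand{\Zb}{\overline Z}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Minimax Optimal Anytime Valid Confidence Bands\\ for Distribution Functions of Drifting Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

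\begin{document}
\maketitle

\begin{abstract}
A confidence band for the time-averaged conditional distribution function of a data stream can be valid at all times and all points under arbitrary dependence, but its width must then depend on the stream. The band of Hultberg, Zachariah and Ribeiro is governed by the depth of a binary search tree, and a slow linear trend already widens it to order $t^{-1/4}$. We construct a band with the same validity and the same invariance under increasing transformations, and bound its width for every process. Let $K_t$ be the total mass of the smallest measure that lies above the first $t$ realized conditional laws. With high probability, the width at level $\alpha$ is at all times at most of order $\sqrt{(K_t\ln\ln(t/K_t)+\ln(1/\alpha))/t}$. The band knows neither $K_t$ nor a reference measure. A matching lower bound shows that this is the minimax width over streams with $K_t\le K$, for every $2\le K\le t$. In particular, the iterated logarithm multiplies $K$, and it is needed even at a single fixed time.
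\end{abstract}

\section{INTRODUCTION}

Let $X_1,X_2,\ldots$ be real observations that arrive one at a time, each drawn from a law that may depend on everything before it. Such a stream may drift, switch between regimes, or react to decisions that were based on it.

How precisely can its distribution be inferred, if the guarantee must hold whatever the dependence? Let the stream be adapted to a filtration $(\cF_s)$, and let $P_s$ be the conditional law of $X_s$ given $\cF_{s-1}$. The target, introduced by \citet{mh}, is the running average of the conditional cumulative distribution functions (CDFs). We write it and its empirical counterpart as
\[
\Fb_t(v):=\frac1t\sum_{s\le t}P_s\bigl((-\infty,v]\bigr),\qquad
\Fh_t(v):=\frac1t\sum_{s\le t}\ind\{X_s\le v\}.
\]
\citet[Theorem~4.2 and Corollary~4.7]{hzr}, henceforth HZR, give a band for $\Fb_t$ that depends only on the relative order of the observations and the probe $v$. Its width is
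\begin{equation}\label{eq:hzr}
O\left(\sqrt{\frac{N_t(v)+\ln\ln t+\ln\frac1\alpha}{t}}\right),
\end{equation}
where $N_t(v)$ is the depth of $v$ in the binary search tree of the observations. The depth is logarithmic when the observations arrive in random order, and HZR point out that trends can inflate it. The effect is large. Uniform noise whose location moves by one unit over $t$ steps gives a depth of order $\sqrt t$, and hence a width of order $t^{-1/4}$ (Proposition~\ref{prop:compare}).

We measure how far a stream has moved by
\begin{equation}\label{eq:K}
\nu_t:=P_1\vee\dots\vee P_t,\qquad K_t:=\nu_t(\R)\in[1,t],
\end{equation}
where $\nu_t$ is the smallest measure with $\nu_t\ge P_s$ for all $s\le t$. If the laws have densities $p_s$, then $K_t=\int\max_{s\le t}p_s$. We call $K_t$ the \emph{realized coverability}. It is a random variable defined for every process, and it places no restriction on the stream. It equals $1$ for i.i.d.\ data and is at most $2$ for the trend above. Put
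\begin{equation}\label{eq:rate}
\varepsilon_t(K,\alpha):=\sqrt{\frac{K\,\ell(t/K)+\ln\frac1\alpha}{t}},\qquad \ell(x):=\ln(e+\ln x).
\end{equation}
The paper makes three contributions.
\begin{itemize}
\item We give an explicit order-based band that is valid under arbitrary dependence (Theorem~\ref{thm:band}). For every process, its width is $O(\varepsilon_t(K_t,\alpha))$ at all times with high probability (Theorem~\ref{thm:width}). On the trend above, this replaces $t^{-1/4}$ by $\sqrt{\ln\ln t/t}$.
\item We show that no valid band, order-based or not, improves on $\min\{1,\varepsilon_t(K,\alpha)\}$ by more than a constant factor over the streams with $K_t\le K$. This holds for all $2\le K\le t$ and $\alpha\le1/16$ (Theorem~\ref{thm:lower}).
\item We derive the band from a deterministic regret bound for a growing ordered list (Theorem~\ref{thm:game}). The argument involves logarithmically many time scales, yet loses only the square root of the logarithm of their number.
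\end{itemize}

\section{PROBLEM FORMULATION}\label{sec:problem}

A band is a sequence of pairs of functions $(L_t,U_t)$ computed from $X_{1:t}$, possibly with independent randomization. It is \emph{valid} at level $\alpha\in(0,1)$ if, for every filtration and every adapted stream,
\begin{equation}\label{eq:goal}
\boxed{\PP\bigl(\forall t\ge1,\ \forall v\in\R:\ L_t(v)\le\Fb_t(v)\le U_t(v)\bigr)\ge1-\alpha.}
\end{equation}
Thresholds obey no uniform martingale law of large numbers \citep{rst}, so a valid band cannot shrink on all streams. We ask for one valid band that is as narrow as possible on each class $\{K_t\le K\}$, simultaneously in $t$ and $K$. Coverage is always required over all streams.

Our band breaks ties at random. We attach an independent $\mathrm{Unif}[0,1]$ mark to each observation, order the pairs lexicographically, and identify the probe $v$ with $(v,1)$. This replaces $P_s$ by $P_s\otimes\mathrm{Unif}[0,1]$ and leaves $\Fh_t$, $\Fb_t$ and $K_t$ unchanged. When analyzing the band, we may therefore assume that the conditional laws have no atoms. The marks play no role if the observations are distinct.

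\section{RELATED WORK}

\textbf{Bands for independent data.}
At a fixed time, width $O(\sqrt{\ln(2/\alpha)/t})$ is available for i.i.d.\ data \citep{dkw,massart} and for independent data \citep{bret}. \citet{hr} give time-uniform bands at the iterated-logarithm rate for i.i.d.\ data. These bands rely on independence for their coverage.

\textbf{Bands under arbitrary dependence.}
\citet{mh} take a union bound over fixed dyadic grids. They obtain a width of about $\sqrt{\ln(t/\sigma)/t}$ when the averaged law has density at most $1/\sigma$ with respect to a reference measure chosen in advance. HZR remove the reference measure by letting the observations build the partition. Their work is the closest to ours, and we take from it the use of a predictable partition based on order. They split a cell at every observation and pay for each split in a single supermartingale. We split much less often and control the splits on many time scales. HZR also ask whether the iterated-logarithm rate is attainable on exchangeable data. This is the case $K_t=1$ of Theorem~\ref{thm:width}.

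\textbf{Smoothed online learning.}
For a fixed family of laws, the mass of the upper envelope is known as the coverability coefficient \citep{xie}. Smoothed online learning assumes that $P_s\le\mu/\sigma$ for a fixed probability measure $\mu$. If $\mu$ is known, the regret depends logarithmically on $1/\sigma$ \citep{hrs}. If it is not, the dependence is polynomial \citep{brs,blanchard}. For VC dimension $d$, \citet{blanchard} proves regret $O(\sqrt{dT/\sigma}\,\ln^{5/2}T)$ by aggregating experts recursively over dyadic time blocks, together with a lower bound of order $\sqrt{dT(1-\sigma)/\sigma}$. See \citet{chenyu} and \citet{vbrs} for recent extensions. These results suggest the term $\sqrt{K/t}$, and we also use a dyadic recursion in time. They assume smoothness, however, whereas a band must certify its width from the data. They also leave the logarithmic factor undetermined.

\textbf{Tools.}
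We deduce a martingale inequality from a regret bound, as in \citet{rs}. The aggregation rule is the Prod algorithm of \citet{cms}, in the form with a favored expert due to \citet{ekmw}. Splitting an overfull cell at its median is familiar from streaming histograms \citep{gmp}. The use of maximal bad blocks in Appendix~\ref{app:game} follows the Calder\'on--Zygmund stopping-time argument.

\section{RESULTS FOR CDF}\label{sec:cdf}

The band counts the splits of a tree in which a cell divides only when it collects observations faster than a prescribed rate. Once the cells are small enough for the laws seen so far, splitting dies out. It resumes when the stream moves its mass.

\begin{definition}[Tree with patience $b$]\label{def:tree}
Fix $b\in\{1,2,4,\ldots\}$. The cells are intervals $(l,r]$, and the first cell is the whole line, born at time $0$. A cell $C$ born at time $\tau$ is \emph{alive} from step $\tau+1$ up to and including the step at which it is split. Let $Z_s(C)$ be the number of observations among $X_{1:s}$ that fell in $C$ while it was alive. If $X_s$ falls in the living cell $C$ and
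\[
Z_s(C)\ \ge\ 12+\frac{s-\tau}{b},
\]
then $C$ is \emph{split} at the lower median of these $Z_s(C)$ observations, and its two parts are born at time $s$. Let $S_t(b)$ be the number of splits up to time $t$.
\end{definition}

The living cells partition the line and are known one step ahead. By construction,
\begin{equation}\label{eq:count}
Z_s(C)\le13+\frac{s-\tau}b\qquad\text{for all }s\ge\tau.
\end{equation}

\subsection{The confidence band}\label{sec:band}

\begin{theorem}\label{thm:band}
Let $\alpha\in(0,1)$, $h_b:=3\log_2(2b)$ and $\Lambda_t:=\ln\frac3\alpha+3\ln\log_2(8t)$. Put
\[
\rho_t:=5200\,\min_{b\le t}\ \sqrt{\ln h_b}\,\left(\frac{S_t(b)}t+\frac1b\right)+9\sqrt{\frac{\Lambda_t}t},
\]
where $b$ ranges over powers of two. Then the band $L_t:=\Fh_t-\rho_t$, $U_t:=\Fh_t+\rho_t$ satisfies \eqref{eq:goal}.
\end{theorem}

\paragraph{Proof idea.}
Apart from the cells that contain $v$, the deviation $t(\Fh_t(v)-\Fb_t(v))$ is the sum of the deviations of the cells to the left of $v$. By \eqref{eq:count}, each cell contributes at a limited rate. Section~\ref{sec:game} shows that an online forecaster can then earn almost as much as the largest of these sums. The forecaster's earnings form one martingale with bounded increments, so no union bound over probes is needed. The proof is in Appendix~\ref{app:band}.

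\begin{remark}[Invariance]
The counts $S_t(b)$ depend only on the order of the observations. Like the band of HZR, this band is therefore invariant under strictly increasing transformations of the data and the probe.
\end{remark}

\subsection{Width on an arbitrary stream}\label{sec:width}

\begin{theorem}\label{thm:width}
There is a universal constant $c_1$ with the following property. For every adapted stream and all $\alpha,\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t\ge1$,
\[
\rho_t\ \le\ c_1\sqrt{\frac{K_t\,\ell(t/K_t)+\ln\frac1{\alpha\delta}}t}.
\]
\end{theorem}

The reason is that, after the first few splits, at least half of the splits leave $\nu_t$-mass of order $1/b$ on both sides. Hence $S_t(b)$ is at most of order $bK_t$, and the minimum in $\rho_t$ can take $b\approx\sqrt{t/K_t}$. Applying both theorems with error probability $\alpha/2$ gives a Dvoretzky--Kiefer--Wolfowitz inequality for arbitrary processes.

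\begin{corollary}\label{cor:dkw}
There is a universal constant $c_2$ such that every adapted stream satisfies
\[
\PP\Bigl(\forall t\ge1:\ \sup_v|\Fh_t(v)-\Fb_t(v)|\le c_2\,\varepsilon_t(K_t,\alpha)\Bigr)\ge1-\alpha.
\]
\end{corollary}

\begin{remark}[Interpretation of $K_t$]
Only the laws that were actually used enter $K_t$. Moreover, $\rho_t$ is a function of the data, so Theorem~\ref{thm:width} may be applied with whichever filtration makes $K_t$ small.
\begin{itemize}
\item For an infinite exchangeable sequence, put the de Finetti measure in $\cF_0$. Then $K_t=1$.
\item If each $P_s$ is a history-dependent mixture of $k$ unknown laws, as in an adaptive experiment with $k$ arms, then $K_t\le k$.
\item If $P_s\le\mu/\sigma$ for an unknown probability measure $\mu$, then $K_t\le1/\sigma$.
\item Let $X_s=m_s+Y_s$, where $m_s$ is predictable and $Y_s$ is independent of the past with a fixed unimodal density $f$. Then $K_t\le1+\|f\|_\infty(\max_{s\le t}m_s-\min_{s\le t}m_s)$.
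\end{itemize}
\end{remark}

We now compare with \eqref{eq:hzr}. For each value $\lambda$ of its tuning parameter, the lower limit of HZR lies below $\Fh_t(v)$ by at least
\begin{equation}\label{eq:hzrlow}
\frac\lambda8+\frac{\Pi_t(v)}{\lambda t}\ \ge\ \sqrt{\frac{\Pi_t(v)}{2t}},\qquad \Pi_t(v)=N_t(v)\ln2.
\end{equation}
Their Appendix~C also allows the two children of a split to receive unequal data-dependent weights with sum at most one. Then $\Pi_t(v)$ is the sum of $\ln(1/\text{weight})$ along the path of $v$.

\begin{proposition}\label{prop:compare}
Let $T=n^2$. In each of the following cases $X_1,\dots,X_T$ are independent, $K_T\le2$, and the right side of \eqref{eq:hzrlow} at time $T$ is at least $T^{-1/4}/7$ with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(i)] The weights are equal, $X_s=s/T+Y_s$ with i.i.d.\ $Y_s\sim\mathrm{Unif}[0,1]$, and $v=3/2$.
\item[(ii)] The rule for the weights is arbitrary, and the stream and the probe are chosen depending on the rule.
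\end{enumerate}
\end{proposition}

On the same streams, Theorem~\ref{thm:width} gives $\rho_T=O(\sqrt{\ln\ln T/T})$ for fixed $\alpha$ and $\delta$.

\begin{remark}[Combining bands]
There are data sequences on which the band of HZR is narrower than ours. Intersecting the two bands, each at level $\alpha/2$, retains \eqref{eq:hzr}, Theorem~\ref{thm:width} and the invariance. When a good reference measure is known, the band of \citet{mh} can be added in the same way, at the cost of the invariance.
\end{remark}

\subsection{Optimality}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_3>0$ with the following property. Let $\alpha\le1/16$ and $2\le K\le T$, and consider any band that satisfies \eqref{eq:goal}, even if only at the time $t=T$. Then there are independent $X_1,\dots,X_T$ with $K_T\le K$, and a probe $v$, such that
\[
\PP\Bigl(U_T(v)-L_T(v)\ge c_3\min\{1,\varepsilon_T(K,\alpha)\}\Bigr)\ \ge\ \frac38.
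\]
This remains true if coverage is required only for the filtration generated by the observations.
\end{theorem}

The function $K\mapsto K\ell(t/K)$ is increasing on $[1,t]$. After clipping to $[0,1]$, the band of Theorem~\ref{thm:band} is therefore minimax optimal up to a constant factor, simultaneously for all $t$ and all $2\le K\le t$. The hard streams are independent, so a band that assumed independence would have width $O(\sqrt{\ln(1/\alpha)/T})$ on them. The term $K\ell(T/K)$ is thus the price of validity under arbitrary dependence.

\paragraph{Proof idea.}
A hidden parameter tilts the laws slightly on rare blocks of time, at $J\asymp\ln(T/K)$ scales. Each block is tilted with probability of order $1/J$, so a tilt of order $\sqrt{\ln J}$ standard deviations cannot be recognized while it lasts. The support points are placed so that all tilted ones end up to the left of one probe. Given the parameter, the observations are independent. Without it they are dependent, and their running-average CDF is different. A valid band must contain both targets. See Appendix~\ref{app:lower}.

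\section{FORECASTING ON A GROWING LIST}\label{sec:game}

This section states the deterministic result behind Theorem~\ref{thm:band}. In the application, the items are the cells of Definition~\ref{def:tree} and the scores are their centered counts.

\begin{definition}[Insertion game]\label{def:game}
At each time $0,\dots,T-1$, at most two \emph{items} are born. Item $i$ has a birth time $\tau_i$ and a position $z_i$ in a totally ordered set. At step $s=1,\dots,T$, a forecaster assigns $q_{s,i}\in[0,1]$ to every item with $\tau_i<s$. It then sees the \emph{scores} $\xi_{s,i}\in\R$ of these items, which satisfy $\sum_i|\xi_{s,i}|\le1$, and the positions of the items born at time $s$. Its regret against the threshold $v$ is
\[
\Reg(v):=\sum_{s,i}\bigl(\ind\{z_i\le v\}-q_{s,i}\bigr)\xi_{s,i}.
\]
\end{definition}

\begin{theorem}[Regret bound]\label{thm:game}
Let $b\le T$ be powers of two. There is a deterministic forecaster, depending only on $b$ and $T$, with the following property. If a play has $M$ items, and the numbers $e_i\ge0$ satisfy
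\begin{equation}\label{eq:budget}
\sum_{s'\le s}|\xi_{s',i}|\ \le\ e_i+\frac{s-\tau_i}{2b}\qquad\text{for all $i$ and all $s>\tau_i$},
\end{equation}
then
\[
\sup_v\Reg(v)\ \le\ 275\sqrt{\ln h_b}\,\Bigl(M+\frac Tb\Bigr)+\sum_ie_i.
\]
\end{theorem}

There are about $\ln b$ relevant time scales, and treating them separately would cost $\sqrt{MT/b}$ for each one. The forecaster instead guesses, on every dyadic block of time, that the threshold lies where most of the new items are born. A correct guess costs almost nothing. After a wrong guess, at most half of the new items lie near the threshold. The remaining problem on that block is then smaller by a constant factor, and this saving pays for the error. The proof is in Appendix~\ref{app:game}.

\section{DISCUSSION}

We determined, up to a constant factor, the smallest width that a band valid under arbitrary dependence can guarantee on streams with realized coverability at most $K$, for every $K\ge2$. One order-based band attains it at all times and for all $K$. The lower bound holds at a fixed time, so uniformity in time costs only a constant factor on these classes.

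The results concern rates. The constant in Theorem~\ref{thm:band} is large and has not been optimized, so the earlier bands will be narrower at practical sample sizes, and we report no experiments. The half-width is also the same at every probe and does not shrink in the tails. Better constants, variance adaptivity, and the minimax width for importance-weighted and multivariate CDFs under drift are not addressed here.

\clearpage
\appendix
\begin{center}{\Large\bfseries APPENDIX}\end{center}

\section{PROOF ROADMAP}

Appendix~\ref{app:game} proves the regret bound, Theorem~\ref{thm:game}. Its main step is Lemma~\ref{lem:main}. Appendix~\ref{app:band} combines the regret bound with a comparison of expected and observed counts to prove Theorem~\ref{thm:band}. Appendix~\ref{app:width} bounds the number of splits, and proves Theorem~\ref{thm:width} and Proposition~\ref{prop:compare}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. The last two appendices can be read on their own.

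We use Ville's inequality \citep{ville} throughout: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. Cells are numbered $C_1,C_2,\ldots$ in order of birth, and $\tau_i$ is the birth time of $C_i$.

\section{MISSING PROOFS \S\ref{sec:game}}\label{app:game}

Fix $b\le T$, and write $h:=h_b\ge3$ and $\beta:=5\ln h>5$. We may assume that the positions are distinct, by replacing $z_i$ with $(z_i,i)$ and $v$ with $(v,\infty)$ in the lexicographic order.

The \emph{load} of a set of pairs $(s,i)$ is the sum of $|\xi_{s,i}|$ over the set. Regret is additive over pairs, and the regret on a set is at most its load. We may hand disjoint sets of pairs to different forecasters, provided that each pair is assigned before its score is revealed.

\subsection{Aggregation}

The next lemma is the Prod bound of \citet{cms} and \citet{ekmw}. We include the proof to fix the constants.

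\begin{lemma}\label{lem:agg}
Let experts $0,\dots,N$ forecast on a set of pairs with load at most $V$. For every probability vector $(\pi_k)$ and every rate $\eta>0$ there is a forecaster, not depending on $V$, whose regret exceeds that of expert $k$ by at most
\[
\frac{\ln(1/\pi_k)}\eta+2\eta V\,\ind\{k\ne0\},\qquad k=0,\dots,N.
\]
\end{lemma}

\begin{proof}
If $\eta>1/2$, follow expert $0$, which loses at most $V\le2\eta V$ to any other expert. Otherwise let $g^k_s:=\sum_i(q^k_{s,i}-q^0_{s,i})\xi_{s,i}$, where the sum is over the pairs of the set at step $s$. Then $g^0_s=0$, $|g^k_s|\le1$ and $\sum_s|g^k_s|\le V$.

At step $s$, average the experts with weights proportional to $\pi_k\prod_{s'<s}(1+\eta g^k_{s'})$, and let $g_s$ be the corresponding average of the $g^k_s$. The total weight starts at $1$ and is multiplied by $1+\eta g_s\le e^{\eta g_s}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
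\[
\eta\sum_sg_s\ \ge\ \ln\pi_k+\sum_s\ln(1+\eta g^k_s)\ \ge\ \ln\pi_k+\eta\sum_sg^k_s-\eta^2V\ind\{k\ne0\}.\qedhere
\]
\end{proof}

To \emph{aggregate with a default} means to give the default expert the weight $\pi_0=e^{-1/h}$, and to share the rest equally among at most $h^3+1$ other experts. Each of these receives at least $1/((h+1)(h^3+1))\ge h^{-5}$. The excess regret is thus at most
\begin{equation}\label{eq:default}
\frac1{h\eta}\quad\text{over the default},\qquad\qquad \frac\beta\eta+2\eta V\quad\text{over any other expert}.
\end{equation}

\subsection{Blocks and layers}

Define $J$ by $2^J=\min\{T/b,b^2\}$, so that $J+1\le h$. For $0\le j\le J$, cut the birth times $\{0,\dots,T-1\}$ into consecutive \emph{blocks of level $j$}, each consisting of $b2^j$ times. For a block $A$ of level $j$, write $|A|:=2^j$, and let $A^-$ and $A^+$ be the preceding and the following block of that level. At most $2b^3$ items are born in a block, so thresholds label them in at most $2b^3+1\le e^h$ ways.

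Each item $i$ has \emph{layers} $0,\dots,J+1$. Layer $j$ is \emph{open} at step $s$ if $s-\tau_i\ge b2^{j+1}$. Its capacity is $2^j$ for $j\le J$, and infinite for $j=J+1$. Before step $s$, we assign the pair $(s,i)$ to the lowest open layer of $i$ whose load so far is less than its capacity. If there is no such layer, the pair is \emph{discarded}. Two properties follow.
\begin{enumerate}
\item[(L1)] For $j\le J$, layer $j$ of an item has load at most $2^j+1\le2^{j+1}$.
\item[(L2)] If $i$ is born in a block $A$ of level $j$, then all items born in $A\cup A^+$ are known when layer $j$ of $i$ opens.
\end{enumerate}

\begin{lemma}\label{lem:ends}
Under \eqref{eq:budget}, the discarded pairs have load at most $M+\sum_ie_i$. On the pairs in layer $J+1$, there is a forecaster with regret at most $5T/b$.
\end{lemma}

\begin{proof}
Let $(s,i)$ be the last discarded pair of item $i$, and let $j\le J+1$ be the lowest layer that is not open at step $s$. Then $s-\tau_i<b2^{j+1}$, so the load of $i$ up to step $s$ is at most $e_i+2^j$. Layers $0,\dots,j-1$ are full and hold at least $2^j-1$ of it. Hence at most $e_i+1$ is discarded.

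If layer $J+1$ ever opens, then $2^J<T/b$. So $2^J=b^2$, and there are $T/b^3$ blocks of level $J$. For each such block, aggregate the threshold labelings of its items with uniform weights and $\eta=1/b$. These items are all known when the layer opens. The total load is at most $T$, so Lemma~\ref{lem:agg} bounds the regret by $(T/b^3)\,bh+2T/b$. This is at most $5T/b$, because $h\le3b$.
\end{proof}

\subsection{The main estimate}

\begin{lemma}\label{lem:main}
Let $B$ be a block of level $j\le J$, let $I$ be an interval of positions known before $B$ begins, and let $\theta>0$. Consider the items born in $B$ with position in $I$, and let $n_B$ be their number. On layers $0,\dots,j$ of these items, there is a forecaster whose regret against every threshold is at most
\[
120\sqrt\beta\,\Bigl(\theta n_B+\frac{|B|}\theta\Bigr).
\]
\end{lemma}

\begin{proof}
We use induction on $j$, simultaneously for all $I$ and $\theta$. For $j=0$ the argument does not use the induction hypothesis. Only the items in the statement are considered. For a block $A\subseteq B$, let $n_A$ be the number of them born in $A$, and put
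\[
\Phi_A:=\theta n_A+|A|/\theta\ \ge\ 2\sqrt{n_A|A|}.
\]

\emph{Buckets.} When a block $A\subseteq B$ ends, sort its items and mark every $\lceil n_A/h^3\rceil$-th one. If $n_A=0$, there are no marks. The marks cut the ordered set into at most $h^3+1$ intervals, closed on the left and open on the right, which we call the \emph{buckets} of $A$. Each bucket contains at most $n_A/h^3$ unmarked items of $A$. The bucket containing $v$ determines $\ind\{z_i\le v\}$ for all items of $A$, except for the unmarked ones in that bucket.

If $A^+\subseteq B$, the \emph{favorite} of $A$ is the bucket of $A$ that contains the most items born in $A^+$, with ties broken to the left. Otherwise the favorite is the first bucket.

\emph{A forecaster $\mathsf S_A$ for one layer.} Let $A$ have level $k$ and $n_A\ge1$. The forecaster $\mathsf S_A$ handles layer $k$ of the items born in $A$. By (L2), it knows these items and the favorite of $A$ from its first step.

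It uses one expert for each bucket. This expert forecasts the labels determined by its bucket. On the unmarked items of the bucket, it aggregates all threshold labelings with uniform weights. By (L1), these items have load at most $V':=2|A|n_A/h^3$. If $v$ lies in the bucket, Lemma~\ref{lem:agg} with $\eta=\sqrt{h/(2V')}$ bounds the regret of the expert by $\sqrt{8V'h}=4\sqrt{n_A|A|}/h$.

Now $\mathsf S_A$ aggregates these experts with the favorite as the default and $\eta=\sqrt{\beta/(4n_A|A|)}$. The load is at most $2n_A|A|$, so \eqref{eq:default} gives
\begin{equation}\label{eq:static}
\Reg(\mathsf S_A;v)\ \le\ \sqrt{n_A|A|}\,\Bigl(\frac5h+4\sqrt\beta\,\ind\{v\notin\text{favorite of }A\}\Bigr).
\end{equation}
This holds trivially if $n_A=0$.

\emph{A forecaster $\mathsf H_G$ for all lower layers.} Let $G\subseteq B$ have level $k$. The forecaster $\mathsf H_G$ handles layers $0,\dots,k$ of the items born in $G$, and is defined recursively in $k$. Its default expert runs $\mathsf S_G$ on layer $k$. If $k\ge1$, the default runs $\mathsf H_{G'}$ and $\mathsf H_{G''}$ on the lower layers, where $G'$ and $G''$ are the halves of $G$.

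If $G^-\not\subseteq B$, then $\mathsf H_G$ follows the default. Otherwise $k<j$, and there is one further expert for each bucket of $G^-$. It forecasts $1$ for the items to the left of the bucket and $0$ for those to the right. On the items inside the bucket, it runs the forecaster supplied by the induction hypothesis for the block $G$, with parameter $\sqrt2\,\theta$.

In that case $\mathsf H_G$ aggregates with the default at the rate $\eta=\theta\sqrt{\beta/8}/|G|$, which does not depend on $n_G$. By (L1), the load is at most $4n_G|G|$. By \eqref{eq:default}, the excess regret of $\mathsf H_G$ is at most
\begin{equation}\label{eq:excess}
\frac{2|G|}{h\theta}\quad\text{over the default},\qquad\qquad\sqrt{8\beta}\,\Phi_G\quad\text{over any other expert}.
\end{equation}
We show that $\mathsf H_B$ satisfies the lemma. Fix the play and the threshold $v$.

\emph{Bad blocks.} Call $G\subseteq B$ \emph{bad} if $G^-\subseteq B$ and $v$ is not in the favorite of $G^-$. Then the bucket of $G^-$ that contains $v$ holds at most $n_G/2$ of the items born in $G$. Its expert is exact on the other items, so its regret is at most
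\[
120\sqrt\beta\,\Bigl(\sqrt2\,\theta\,\frac{n_G}2+\frac{|G|}{\sqrt2\,\theta}\Bigr)=\frac{120}{\sqrt2}\sqrt\beta\,\Phi_G.
\]
By \eqref{eq:excess}, $\Reg(\mathsf H_G;v)\le88\sqrt\beta\,\Phi_G$ for every bad $G$.

Let $\mathcal M$ be the set of maximal bad blocks. They are disjoint, so $\sum_{G\in\mathcal M}\Phi_G\le\Phi_B$. Call a block $A\subseteq B$ \emph{free} if it is contained in no member of $\mathcal M$. Starting from $B$, compare $\mathsf H_A$ with its default at every free block, and stop at the blocks of $\mathcal M$. This gives
\begin{equation}\label{eq:unroll}
\Reg(\mathsf H_B;v)\ \le\ 88\sqrt\beta\,\Phi_B+\sum_{A\text{ free}}\Bigl(\Reg(\mathsf S_A;v)+\frac{2|A|}{h\theta}\Bigr).
\end{equation}
There are at most $h$ levels. On each level, $\sum_A|A|\le|B|$, and $\sum_A\sqrt{n_A|A|}\le\sqrt{n_B|B|}$ by the Cauchy--Schwarz inequality. By \eqref{eq:static}, the sum in \eqref{eq:unroll} is therefore at most
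\begin{equation}\label{eq:free}
5\sqrt{n_B|B|}+\frac{2|B|}\theta+4\sqrt\beta\sum_{A\in\mathcal W}\sqrt{n_A|A|},
\end{equation}
where $\mathcal W$ is the set of free blocks whose favorite does not contain $v$.

\emph{Wrong favorites.} Let $A\in\mathcal W$. If $A^+\not\subseteq B$, then $A$ is a final segment of $B$. Otherwise $A^+$ is bad, so $A^+\subseteq G$ for some $G\in\mathcal M$. Since $A$ is free, $A\not\subseteq G$, and thus $A$ is a final segment of $G^-$. A block $D$ has one final segment on each level up to its own, and these contribute at most $\sqrt{n_D|D|}\sum_{k\ge0}2^{-k/2}\le\frac72\sqrt{n_D|D|}$. Hence
\begin{equation}\label{eq:wrong}
\sum_{A\in\mathcal W}\sqrt{n_A|A|}\ \le\ \frac72\Bigl(\sqrt{n_B|B|}+\sum_{G\in\mathcal M}\sqrt{n_{G^-}|G|}\Bigr).
\end{equation}

The blocks $G^-$ may overlap, so we bound the last sum by a maximal inequality. For $y>0$, let $\mathcal M_y$ be the set of $G\in\mathcal M$ with $n_{G^-}>y^2|G|$. The maximal blocks $D$ among $\{G^-:G\in\mathcal M_y\}$ are disjoint and satisfy $n_D>y^2|D|$, so $\sum_D|D|\le n_B/y^2$. Every $G\in\mathcal M_y$ lies in $D\cup D^+$ for one such $D$. The blocks of $\mathcal M$ are disjoint, so $\sum_{G\in\mathcal M_y}|G|\le\min\{|B|,2n_B/y^2\}$. Therefore
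\[
\sum_{G\in\mathcal M}\sqrt{n_{G^-}|G|}=\int_0^\infty\sum_{G\in\mathcal M_y}|G|\,dy\ \le\ 2\sqrt{2n_B|B|}\ \le\ 3\sqrt{n_B|B|}.
\]

\emph{Conclusion.} The sum \eqref{eq:wrong} is at most $14\sqrt{n_B|B|}\le7\Phi_B$. So \eqref{eq:free} is at most $(4.5+28\sqrt\beta)\Phi_B\le31\sqrt\beta\,\Phi_B$, and \eqref{eq:unroll} is at most $119\sqrt\beta\,\Phi_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Apply Lemma~\ref{lem:main} to each block of level $J$, with $\theta=1$ and $I$ the whole ordered set. This handles layers $0,\dots,J$ with total regret at most $120\sqrt{5\ln h}\,(M+T/b)\le269\sqrt{\ln h}\,(M+T/b)$. Forecast $0$ on the discarded pairs. By Lemma~\ref{lem:ends}, these pairs and layer $J+1$ add at most $M+5T/b+\sum_ie_i$. Since $\ln h>1$, the theorem follows.
\end{proof}

\section{MISSING PROOFS \S\ref{sec:band}}\label{app:band}

Fix $b$. Let $\Zb_s(C_i)$ be the sum of $P_{s'}(C_i)$ over the steps $s'\le s$ at which $C_i$ is alive. The splitting rule controls the observed count $Z_s(C_i)$, and we need to control $\Zb_s(C_i)$ as well. Put
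\[
E_i:=\sup_{s\ge0}\bigl(\Zb_s(C_i)-2Z_s(C_i)\bigr)\ \ge\ 0,
\]
with $E_i:=0$ if the $i$th cell is never born.

\begin{lemma}\label{lem:comp}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, $\sum_{i\le M}E_i\le9M+4\ln\frac1\delta$ for all $M\ge1$.
\end{lemma}

\begin{proof}
Fix $M$ and nonnegative integers $k_1,\dots,k_M$ with sum $k$. Stop the process $\Zb_s(C_i)-2Z_s(C_i)$ when it first becomes at least $k_i$. Let $G_s$ be the union of the cells $C_i$, $i\le M$, that are alive at step $s$ and were not stopped before it. This set is predictable. For $p\in[0,1]$ we have $2^p(1-\frac34p)\le e^{p(\ln2-3/4)}\le1$, so
\[
2^{\sum_{s\le t}(P_s(G_s)-2\cdot\ind\{X_s\in G_s\})}
\]
is a supermartingale. Its exponent is the sum of the stopped processes. By Ville's inequality, all $M$ processes reach their levels with probability at most $2^{-k}$.

Take $k:=7M+\lceil4\ln\frac1\delta\rceil$. If the claim fails at $M$, then $\sum_{i\le M}E_i>M+k$, and so some vector of levels with sum $k$ is reached. There are $\binom{k+M-1}k\le3^M(3/2)^k$ such vectors, as the expansion of $(1-x)^{-M}$ at $x=2/3$ shows. The claim thus fails at $M$ with probability at most $3^M(3/4)^k\le2^{-M}\delta$. Sum over $M$.
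\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Fix $T=2^k$ and a power of two $b\le T$, and put $\Lambda:=\ln(3(k+2)^3/\alpha)$. Let
\[
\zeta_{s,i}:=\ind\{X_s\in C_i\}-P_s(C_i)
\]
if $C_i$ is alive at step $s$, and $\zeta_{s,i}:=0$ otherwise. Let $z_i$ be the right endpoint of $C_i$, possibly $+\infty$. For $t\le T$, write $M_t:=2S_t(b)+1$ for the number of cells born by time $t$, and $\mathcal E_t:=\sum_{i\le M_t}E_i$. By \eqref{eq:count}, for $s\ge\tau_i$,
\begin{equation}\label{eq:load}
\sum_{s'\le s}|\zeta_{s',i}|\ \le\ Z_s(C_i)+\Zb_s(C_i)\ \le\ 3Z_s(C_i)+E_i\ \le\ 39+E_i+\frac{3(s-\tau_i)}b.
\end{equation}

\emph{Discretization.} On a cell $C_i$ that does not contain $v$, the function $x\mapsto\ind\{x\le v\}$ is constant and equal to $\ind\{z_i\le v\}$. At each step exactly one living cell contains $v$, so the lifetimes of these cells up to time $t$ add up to $t$. Apply the bound on $Z+\Zb$ in \eqref{eq:load} to each of them, at its last living step up to $t$. This gives
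\begin{equation}\label{eq:disc}
\Bigl|t\bigl(\Fh_t(v)-\Fb_t(v)\bigr)-\sum_{s\le t}\sum_i\ind\{z_i\le v\}\zeta_{s,i}\Bigr|\ \le\ 39M_t+\mathcal E_t+\frac{3t}b.
\end{equation}

\emph{Regret.} Run the forecaster of Theorem~\ref{thm:game} with the cells as items and the scores $\xi_{s,i}=\zeta_{s,i}/6$. The forecaster appears only in the proof, so it may use the unobserved past laws. We have $\sum_i|\xi_{s,i}|\le1/3$, and \eqref{eq:load} gives \eqref{eq:budget} with $e_i=(39+E_i)/6$. Apply the theorem to the play that continues after step $t$ with zero scores and no births. For all $t\le T$ and all $v$,
\begin{equation}\label{eq:reg}
\sum_{s\le t}\sum_i\ind\{z_i\le v\}\zeta_{s,i}\ \le\ \sum_{s\le t}\sum_iq_{s,i}\zeta_{s,i}+1650\sqrt{\ln h_b}\,\Bigl(M_t+\frac Tb\Bigr)+39M_t+\mathcal E_t.
\end{equation}

\emph{The martingale.} Let $g_s$ be the function that equals $q_{s,i}$ on each living cell $C_i$. It is $\cF_{s-1}$-measurable with values in $[0,1]$, and $\sum_iq_{s,i}\zeta_{s,i}=g_s(X_s)-\int g_s\,dP_s$. By Hoeffding's lemma and Ville's inequality, the first sum on the right of \eqref{eq:reg} is at most $\sqrt{T\Lambda/2}$ for all $t\le T$, except with probability $e^{-\Lambda}$. A second forecaster, run on the scores $-\zeta_{s,i}/6$, gives the same bound with the sign reversed. By Lemma~\ref{lem:comp}, $\mathcal E_t\le9M_t+4\Lambda$ for all $t$, except with probability $e^{-\Lambda}$.

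\emph{Union bound.} For each $k\ge0$ there are $k+1$ values of $b$, each with three exceptional events. Their total probability is at most $\alpha\sum_{k\ge0}(k+1)/(k+2)^3\le\alpha$. Work outside these events. Given $t$ and $b\le t$, take the power of two $T$ with $t\le T<2t$. Then $\Lambda\le\Lambda_t$, and \eqref{eq:disc} and \eqref{eq:reg} give
\[
t\sup_v|\Fh_t(v)-\Fb_t(v)|\ \le\ 1650\sqrt{\ln h_b}\,\Bigl(M_t+\frac{2t}b\Bigr)+96M_t+\frac{3t}b+8\Lambda_t+\sqrt{t\Lambda_t}.
\]
Since $M_t\le2S_t(b)+t/b$, the first three terms are at most $(4950+192)\sqrt{\ln h_b}\,(S_t(b)+t/b)$. If $\Lambda_t\le t$, the last two are at most $9\sqrt{t\Lambda_t}$. If $\Lambda_t>t$, then $\rho_t>1$ and there is nothing to prove.
\end{proof}

\section{MISSING PROOFS \S\ref{sec:width}}\label{app:width}

\begin{lemma}[Number of splits]\label{lem:splits}
With probability at least $1-\delta$, $S_t(b)\le16bK_t+\ln\frac1\delta$ for all $t\ge1$ and all powers of two $b$.
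\end{lemma}

\begin{proof}
Fix $b$. Call a split at step $s$ \emph{lopsided} if one of its parts has $\nu_s$-mass at most $1/(8b)$, and \emph{balanced} otherwise.

\emph{Balanced splits.} Among the cells born by time $t$, those with $\nu_t$-mass above $1/(8b)$ form a rooted binary subtree. Its leaves are disjoint, so there are at most $8bK_t$ of them. Since $\nu_s\le\nu_t$ for $s\le t$, each balanced split up to time $t$ is a node with two children in this subtree. There are thus at most $8bK_t$ balanced splits up to time $t$.

\emph{Lopsided splits.} For a cell $C$ that is alive at step $s$, define its fringe
\[
H_s(C):=\Bigl\{x\in C:\ \min\bigl\{\nu_s(C\cap(-\infty,x]),\ \nu_s(C\cap[x,\infty))\bigr\}\le\frac1{8b}\Bigr\}.
\]
The fringe is predictable and decreases with $s$. It is the union of an initial and a final segment of $C$, each of $\nu_s$-mass at most $1/(8b)$. Hence $P_s(H_s(C))\le1/(4b)$.

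Suppose that $C_i$ has a lopsided split at step $s$. At least half of its $Z_s(C_i)$ observations lie on the light side of the median, the median included. Since $\nu_s$ has no atoms, they lie in $H_s(C_i)$. Each of them was therefore in the fringe when it arrived. Their number is at least $6+(s-\tau_i)/(2b)$.

Fix a finite set $\mathcal J$ of indices. Let $m_s$ be the number of cells $C_i$, $i\in\mathcal J$, that are alive at step $s$, and let $G_s$ be the union of their fringes. Since $(e-1)P_s(G_s)\le m_s/(2b)$, the process
\[
\exp\sum_{s\le t}\Bigl(\ind\{X_s\in G_s\}-\frac{m_s}{2b}\Bigr)
\]
is a supermartingale. If all these cells have lopsided splits, it reaches $e^{6|\mathcal J|}$. This has probability at most $e^{-6|\mathcal J|}$.

The first $n$ splits concern cells with index less than $2n$. The probability that they occur and at least half of them are lopsided is therefore at most $4^ne^{-3n}\le5^{-n}$. Summed over $n>\ln(2b/\delta)$, this is at most $\delta/(2b)$. Outside this event, for all $t$,
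\[
S_t(b)\le\max\{16bK_t,\ \ln(2b/\delta)\}\le16bK_t+\ln\tfrac1\delta.
\]
Finally, $\sum_b\delta/(2b)=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Work on the event of Lemma~\ref{lem:splits}. Write $K:=K_t$ and $y:=\ln\frac1\delta$, and let $\lesssim$ hide universal constants. We have $\ell(t)\le\ell(t/K)+\ln K\le K\ell(t/K)$. Hence $\Lambda_t\lesssim K\ell(t/K)+\ln\frac1\alpha$, which bounds the second term of $\rho_t$.

If $y\ge t$, take $b=1$ and use $S_t(1)\le t$. The first term of $\rho_t$ is then $\lesssim1\le\sqrt{y/t}$. Otherwise put $x:=\min\{\sqrt{t/K},\,t/y\}\ge1$, and let $b$ be the largest power of two with $b\le x$. Then $bK\le t/x$, $y\le t/x$ and $1/b\le2/x$. So the first term of $\rho_t$ is $\lesssim\sqrt{\ell(x)}/x$. If $x=\sqrt{t/K}$, this ratio is at most $\sqrt{K\ell(t/K)/t}$. If $x=t/y$, it is at most $\sqrt{y/t}$, because $\ell(x)\le x$.
\end{proof}

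\begin{proof}[Proof of Proposition~\ref{prop:compare}]
In the partition of HZR, the cell of $v$ is the gap between consecutive past observations that contains $v$, and it is split by each observation that falls strictly inside it. Since $\sqrt{(\ln2)/32}>1/7$, it suffices to show that $\Pi_T(v)\ge(n/16)\ln2$ with probability tending to one. Divide time into $n$ rounds of $n$ steps.

(i) All densities are at most $\ind_{[0,2]}$, so $K_T\le2$. With probability at least $1-1/e$, some step of round $k$ has $Y_s>1-1/n$. Then $X_s>1+(k-2)/n$, which exceeds every observation up to round $k-2$. So a new maximum is set in round $k-1$ or $k$. Using the even $k\le n/4$ and independence, at least $n/16$ new maxima are set in the first $n/4$ rounds, with probability tending to one. They are all at most $5/4$, so each of them splits the cell of $v=3/2$.

(ii) Draw independent fair bits $\omega_1,\dots,\omega_n$. In binary notation, let $z_k:=0.\omega_1\cdots\omega_{k-1}1$ and $v:=0.\omega_1\cdots\omega_n1$. Given $\omega$, let the observations be independent. In round $k$, they equal each of $z_1,\dots,z_k$ with probability $1/n$, and equal $2$ otherwise. Then $K_T\le2$.

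With probability at least $1-1/e$, the point $z_k$ is observed in round $k$. Its first occurrence splits the cell of $v$, and one of the two children has weight at most $1/2$. The child containing $v$ is determined by $\omega_k$, which is independent of the data so far. Given the earlier rounds and $\omega_{1:k-1}$, round $k$ thus adds at least $\ln2$ to $\Pi_T(v)$ with probability at least $0.3$. By Azuma's inequality, $\Pi_T(v)\ge(n/4)\ln2$ with probability tending to one. Fix a value of $\omega$ for which the conditional probability is at least as large.
\end{proof}

\section{MISSING PROOFS \S\ref{sec:lower}}\label{app:lower}

We first show how to collect the selected support points to the left of one probe. The construction extends the usual bisection adversary for thresholds by allowing a whole block of earlier decisions to be reversed.

\begin{lemma}[Placement]\label{lem:place}
Let $\mathcal B$ be a family of intervals of $\{1,\dots,n\}$, any two of which are nested or disjoint, and let $\omega\in\{0,1\}^{\mathcal B}$. There are distinct points $z_1,\dots,z_n,v\in(0,1)$, depending on $\omega$, such that
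\begin{enumerate}
\item[(i)] $z_i$ depends only on the bits $\omega_B$ with $\max B<i$;
\item[(ii)] $z_i\le v$ if and only if $i\in B$ for some $B$ with $\omega_B=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Maintain an open interval $W$, initially $(0,1)$, and let $W_B$ be its value just before stage $\min B$. At stage $i$, let $z_i$ be the midpoint of $W$, and replace $W$ by its left half. If some $B$ with $\omega_B=1$ ends at $i$, take the largest such $B$, and reset $W$ to the part of $W_B$ that lies to the right of all $z_{i'}$, $i'\in B$.

For any $B$, a reset at a stage of $B$ before its last one concerns an interval contained in $B$. By induction, $W\subseteq W_B$ at these stages, so $z_{i'}\in W_B$ for all $i'\in B$. In particular, $W$ stays nonempty.

We claim that after each stage, a point $z_{i'}$ lies to the left of $W$ if $i'$ belongs to a finished interval with bit $1$, and to the right of $W$ otherwise. A stage without a reset clearly preserves this. Consider a reset by $B$ at stage $i$. The points of $B$ lie to the left of the new $W$. The earlier points lie on the same side of it as of $W_B$. Their status has not changed since $B$ began, because an interval with bit $1$ that contains one of them and ends during $B$ would strictly contain $B$ and end at $i$. This proves the claim. Let $v$ be the midpoint of the final $W$.
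\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove separate lower bounds of order $\min\{1,\sqrt{\ln(1/\alpha)/T}\}$ and of order $\sqrt{K\ell(T/K)/T}$.

\emph{The confidence level.} Put $\epsilon:=\frac14\min\{1,\sqrt{\ln(1/\alpha)/T}\}$. Let the observations be i.i.d.\ on $\{0,1\}$, with mass $1/2$ at $0$ under $\PP_0$ and mass $1/2+\epsilon$ under $\PP_1$. Then $\mathrm{KL}(\PP_0\|\PP_1)=-\frac T2\ln(1-4\epsilon^2)\le4T\epsilon^2\le\frac14\ln\frac1\alpha$. Let $A$ be the event that $[L_T(0),U_T(0)]$ does not contain $1/2+\epsilon$. Since $\PP_1(A)\le\alpha$, the data-processing inequality gives
\[
\PP_0(A)\ln\tfrac1\alpha\ \le\ \mathrm{KL}(\PP_0\|\PP_1)+\ln2\ \le\ \tfrac12\ln\tfrac1\alpha.
\]
Under $\PP_0$, the interval thus contains both $1/2$ and $1/2+\epsilon$ with probability at least $1/2-\alpha$.

\emph{Two targets.} For the other bound we draw a parameter $\omega$ from a finite set. Given $\omega$, the observations will be independent with $K_T\le K$, and their running-average CDF is denoted by $\Fb^\omega_T$. Under the joint law, they will also be adapted to a finite filtration $(\cG_s)$ with trivial $\cG_0$, whose running-average CDF is denoted by $\Fb^\cG_T$. For a probe $v=v(\omega)$, put
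\[
\Delta:=T\bigl(\Fb^\omega_T(v)-\Fb^\cG_T(v)\bigr).
\]
The band contains both functions with probability at least $1-2\alpha$. Suppose that $\PP(\Delta\ge x)\ge1/2$. Then, for some value of $\omega$, the width at $v(\omega)$ is at least $x/T$ with conditional probability at least $1/2-2\alpha\ge3/8$. We will achieve this with $x$ of order $\sqrt{KT\ell(T/K)}$.

Coverage for natural filtrations is enough for this step. Indeed, we can generate the process by drawing $X_s$ from its law given $\cG_{s-1}$, and then producing the remaining information in $\cG_s$ as a function of the past, of $X_s$, and of an independent uniform variable $V_s$. Given the whole sequence $(V_s)$, the information in $\cG_{s-1}$ is a function of $X_{1:s-1}$. Conditionally on $(V_s)$, the function $\Fb_T^\cG$ is therefore the target for the natural filtration.

\emph{Bounded $T/K$.} Let $x_0$ be a large universal constant, and suppose that $T/K\le x_0$. Put $n:=\lfloor K\rfloor-1\ge K/3$, and apply Lemma~\ref{lem:place} to the singletons, with independent fair bits. Let $X_s:=z_s$ if $s\le n$ and $\omega_s=1$, and $X_s:=1$ otherwise. Given $\omega$, the stream is deterministic and $K_T\le n+1\le K$. Let $\cG_s$ reveal the first $s$ bits. Then $\Delta=\frac12\sum_{s\le n}\omega_s$, which is at least $K/12$ with probability at least $1/2$. This has the required order.

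\emph{Large $T/K$: parameters.} Suppose that $T/K>x_0$. Put $b:=\lceil\sqrt{2T/K}\rceil\le2\sqrt{T/K}$, let $J$ be the largest integer with $16^J\le b$, and set
\[
m:=4^J,\qquad \gamma:=\sqrt{\ln J},\qquad p:=\frac1{4J}.
\]
A \emph{round} consists of $b$ steps, and an \emph{epoch} of $m$ rounds. There are $Q:=\lfloor T/(bm)\rfloor$ complete epochs, with $n:=Qm$ rounds in total. Since $T\ge Kb^2/4\ge b^2/2$ and $m^2\le b$,
\begin{equation}\label{eq:sizes}
Q\ge\frac m2,\qquad n\ge\frac T{2b}\ge\frac{\sqrt{KT}}4.
\end{equation}
Let $\mathcal B$ consist of the dyadic intervals of rounds within each epoch whose length is one of $2^{J+1},\dots,2^{2J}$. Every round lies in $J$ of them. For $B\in\mathcal B$, let $B'$ and $B''$ be its first and second half, let $k_B$ be the number of rounds in each half, and put $\lambda_B:=\gamma/k_B<1$. Draw independent bits $\omega_B\sim\mathrm{Bernoulli}(p)$, and take $z_1,\dots,z_n,v$ from Lemma~\ref{lem:place}.

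\emph{The stream.} At each step $s$, draw $I_s$ uniformly from $\{1,\dots,b\}$, independently of everything else. Suppose that $s$ lies in round $r\le n$ and that $I_s\le m$, and let $i$ be the $I_s$th round of the current epoch. At most one $B\in\mathcal B$ satisfies $i\in B'$ and $r\in B''$. If there is one, toss a fresh coin \emph{for $B$}, with probability $(1+\lambda_B\omega_B)/2$ of heads, and set $X_s:=z_i$ on heads. In all other cases set $X_s:=I_s$, which exceeds $v$.

Given $\omega$, the observations are independent, and each of the points $1,\dots,b,z_1,\dots,z_n$ has probability at most $1/b$ at every step. Hence $K_T\le1+n/b\le1+T/b^2\le K$.

Let $\cG_s$ be generated by the draws and tosses up to step $s$, and by the bits of the intervals that are completed by step $s$. By Lemma~\ref{lem:place}(i), the point $z_i$ is known when round $i$ begins, so the stream is adapted. For a step $s$ in $B''$, put $\pi_{B,s}:=\PP(\omega_B=1\mid\cG_{s-1})$. Then
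\begin{equation}\label{eq:Delta}
\Delta=\sum_{B\in\mathcal B}\ \sum_{i\in B'}\ \sum_{s\text{ in }B''}\frac{\lambda_B}{2b}\,\ind\{z_i\le v\}\,(\omega_B-\pi_{B,s}).
\end{equation}

\emph{The mean of one term.} The draws do not depend on $\omega$, so the likelihood factorizes over $\mathcal B$. Thus $\pi_{B,s}=pR/(1-p+pR)$, where $R$ is the product of $1+\lambda_B$ over the heads and $1-\lambda_B$ over the tails tossed for $B$ before step $s$. In particular, $(\omega_B,\pi_{B,s})$ is independent of the other bits.

Each of the $k_Bb$ steps in $B''$ has a toss for $B$ with probability $k_B/b$. Given $\omega_B=1$, the factor of a toss has mean $1+\lambda_B^2$. Hence
\[
\EE[\pi_{B,s}\mid\omega_B=1]\ \le\ \frac p{1-p}\Bigl(1+\frac{\lambda_B^2k_B}b\Bigr)^{k_Bb}\ \le\ \frac{p\,e^{\gamma^2}}{1-p}=\frac1{4(1-p)}\ \le\ \frac13.
\]
Let $O$ be the event that some interval other than $B$ contains $i$ and has bit $1$. Then $\PP(O)\le Jp=1/4$, and $\ind\{z_i\le v\}=\ind_O+\ind_{O^c}\,\omega_B$ by Lemma~\ref{lem:place}(ii). The event $O$ is independent of $(\omega_B,\pi_{B,s})$, and $\EE[\omega_B-\pi_{B,s}]=0$. Therefore
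\[
\EE\bigl[\ind\{z_i\le v\}(\omega_B-\pi_{B,s})\bigr]=\PP(O^c)\,\EE\bigl[\omega_B(1-\pi_{B,s})\bigr]\ \ge\ \frac34\cdot\frac23\,p=\frac p2.
\]

\emph{Conclusion.} The coefficients $\lambda_B/(2b)$ in \eqref{eq:Delta} add up to $\gamma k_B/2$ for one interval $B$, and to $\gamma Jm/4$ for one epoch. The contribution of an epoch thus has mean at least $\gamma m/32$ and absolute value at most $\gamma Jm/4$. It depends only on the bits, draws and tosses of that epoch, so the $Q$ contributions are independent. By Chebyshev's inequality and \eqref{eq:sizes},
\[
\PP\Bigl(\Delta<\frac{\gamma n}{64}\Bigr)\ \le\ \frac{256J^2}Q\ \le\ \frac{512J^2}{4^J}\ \le\ \frac12,
\]
provided that $x_0$, and with it $J$, is large enough. Finally, $\gamma n/64\ge\sqrt{KT\ln J}/256$ by \eqref{eq:sizes}, and $\ln J$ is at least a universal multiple of $\ell(T/K)$.
\end{proof}

\end{document}
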